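# Stability and throughput of the Fixed-Cycle Traffic-Light queue with one shared lane, lane choice and temporary blockages

Claude

*Autonomous unpublished manuscript*

**Abstract.** At many intersections one lane is shared by straight-going and turning vehicles, pedestrians block the turning vehicles, and straight-going drivers choose the shortest lane. The loss of green time then depends on the order of the vehicles in the shared lane, and that order depends on earlier losses. We determine the throughput of this system for one shared lane and any number of straight lanes. We assume arrival distributions with full support and exponential tails, such as the Poisson distribution, and a mild asymmetry condition on the pedestrians. When straight-going traffic needs the shared lane, a single exponent $\rho$ governs the queue. It is stable if $\rho<1$. If $\rho>1$, it grows at a deterministic rate that is an explicit function of $\rho$ and does not depend on the initial state. For Poisson arrivals, finite two-sided bounds give the throughput to any precision and decide stability whenever $\rho\ne1$. The main step is a Perron–Frobenius theorem for the random map that takes one order of vehicles to the next.

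## 1 Introduction

The first question about a signalized approach is how much traffic it can carry. For the Fixed-Cycle Traffic-Light (FCTL) queue [1, 14], one compares the mean number of arrivals per cycle with the number of green slots. Timmerman and Boon [18] added pedestrians who block turning vehicles. For their blocked FCTL (bFCTL) queue, they obtained the exact capacity from a finite Markov reward chain.

A very common approach, however, combines the following features:

- there are several lanes, one of which is shared by straight-going and turning traffic;
- a blocked vehicle holds up its own lane, while the other lanes keep moving;
- straight-going drivers join the shortest lane.

Mixed traffic on several lanes is excluded in [18, Remark 1]. That paper instead fixes a random split of the traffic and treats the lanes separately. It asks whether a model in which only some of the vehicles at the stop line are blocked can be analysed, and how traffic is best divided over the lanes. The Highway Capacity Manual [20] likewise describes the traffic in a shared lane by its fraction of turning vehicles.

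The difficulty is a feedback loop. While the shared lane is blocked, straight-going drivers avoid it, so turning vehicles bunch at its tail. When these vehicles reach the stop line, their order determines new blockages, which again shape the tail. The state is therefore a word of unbounded length. It is not clear in advance that a throughput exists, because a badly ordered queue might keep reproducing itself while a well-ordered one dissolves.

Queues with lane selection go back at least to Schwartz [17]. Stability of shortest-queue routing with restricted access is studied in [3, 4], where service times are independent given the customer's class and station. Here they depend on the vehicles ahead. The combinatorics of lane choice without departures is treated in [10]. In the random strings of [6, 7], each end of the string evolves according to the symbols near that end, whereas here the head drives the tail. Malyshev's random grammars [15] allow local rewriting that depends on context. Closest to our method are the Perron–Frobenius theories for random substitutions [8] and for quasi-compact substitution operators [16]. Both substitute each letter without regard to its neighbours. Our map has memory of unbounded range, and we do not assume that this dependence is weak.

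Under Assumptions 1–5 below, which allow pedestrians to be dependent within a cycle, we obtain the following results.

(i) We determine the throughput. If straight-going traffic does not need the shared lane, it is elementary (Proposition 1). Otherwise it is an explicit function of an exponent $\rho$, and the queue is stable for $\rho<1$ and grows linearly for $\rho>1$ (Theorem 1). For $\rho=1$ we rule out sustained linear growth, but do not decide recurrence.

(ii) We show that if the worst ordering of the vehicles makes the queue expand, then every ordering does so at the same rate (Theorem 2).

(iii) We give finite upper and lower bounds for $\rho$. For Poisson arrivals they yield an algorithm for the throughput, and a stability test that terminates unless $\rho=1$ (Theorem 3).

(iv) For homogeneous Poisson traffic with a turning fraction below one over the number of lanes, we find the limiting capacity as the pedestrian-free green period grows (Theorem 4). If pedestrians occupy the whole first part of the green period, it has a closed form. If that part has at least two slots, it exceeds the limiting capacity under every fixed random split.

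### Paper outline

Section 2 sets up the model. Section 3 contains the stability analysis and the algorithm. Section 4 treats two cases with explicit answers, and Section 5 discusses what remains open. One technical estimate is deferred to Appendix A.

## 2 Detailed model description

The approach has $k\ge1$ straight lanes and one shared lane, so $m=k+1$ lanes in total. We write $\mathsf S$ for a straight-going vehicle and $\mathsf T$ for a turning vehicle. The shared lane is a word in these two letters, read from the stop line backwards. The length of a word $w$ is $|w|$, and $\emptyset$ is the empty word.

**Assumption 1 (Signal).** A cycle consists of $g=g_1+g_2$ green slots followed by $r\ge1$ red slots, with $g_2\ge1$.

**Assumption 2 (Arrivals).** The number $Y_i$ of arrivals in slot $i$ has a finite exponential moment, and $\mathbb P(Y_i=j)>0$ for all $j\ge0$. Each of these vehicles turns with probability $p_i\in(0,1)$. All numbers and types are independent, with the same distributions in every cycle.

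**Assumption 3 (Pedestrians).** In each cycle, pedestrians are present in a random set of slots $\mathcal B\subseteq\{1,\dots,g_1\}$. These sets are independent and identically distributed over cycles, and independent of the arrivals. Some value $\mathcal B_0$ of positive probability is not invariant under any nontrivial rotation modulo $g$.

**Assumption 4 (Departures).** At the start of a green slot, the first vehicle of each nonempty lane departs, unless it is a turning vehicle and pedestrians are present. In that case the slot is called *blocked*. The arrivals of the slot then join one at a time.

**Assumption 5 (Lane choice).** Turning vehicles join the shared lane. Straight-going vehicles join a shortest lane, and prefer a straight lane in case of a tie. Queued vehicles do not change lanes.

**Remark 1.** The last part of Assumption 3 holds if $\mathcal B$ can be a nonempty interval. It also holds if slot $i$ has pedestrians independently with probability $q_i$, as in [18], and some $q_i$ lies in $(0,1)$. Indeed, the $g$-th roots of unity indexed by a rotation-invariant set sum to zero, and this cannot hold for two sets that differ in one slot. Unlike [18], we do not let vehicles pass an empty lane without using a slot.

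**Example 1 (Order matters).** Let $g_1=g_2=2$ and $\mathcal B=\{1,2\}$. The lane $\mathsf{SSTTSSTT}\cdots$ discharges four vehicles per cycle, and $\mathsf{TSTSTSTS}\cdots$ discharges two. In both lanes half of the vehicles turn.

Let $Q$ be the length of the shared lane, $N$ the number of vehicles in the straight lanes, and $X=Q+N$. Define the *imbalance*
$$D=k(Q+1)-N. \tag{2.1}$$
We consider states in which $D\ge0$ and the straight lanes differ in length by at most one. These include the empty state and are preserved by the dynamics. The word in the shared lane together with $D$, observed after $t=0,1,\dots$ cycles, is a Markov chain.

Arrivals act on it as follows.

- A $\mathsf T$ joins the shared lane and increases $D$ by $k$.
- If $D>0$, an $\mathsf S$ joins a straight lane and decreases $D$ by one.
- If $D=0$, an $\mathsf S$ joins the shared lane and sets $D=k$.

Let $\lambda_S$ and $\lambda_T$ be the mean numbers of straight-going and turning arrivals per cycle, and let $\lambda=\lambda_S+\lambda_T$. A pure turning lane has capacity $G=g-\mathbb E|\mathcal B|$. We say that straight-going traffic *needs the shared lane* if
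$$\lambda_S>kg+k(\lambda_T-G)^+ . \tag{2.2}$$
We assume (2.2) throughout Section 3. The remaining case is settled in Subsection 4.1.

## 3 Stability analysis and throughput

### 3.1 The exponent and the main result

A cycle is *saturated* if it starts with $Q\ge g$ and $N\ge kg$. In a saturated cycle, the departures in a blocked slot increase $D$ by $k$, and other departures leave $D$ unchanged. Such a cycle uses only $D$ and the first $g$ letters of the shared lane. It removes between $1$ and $g$ letters from the head, and it *writes* a word at the tail.

To open the feedback loop we introduce a *reader*. Its state $s$ consists of a value of $D$ and a buffer of fewer than $g$ letters. Letters are fed into the buffer one at a time. Whenever the buffer holds $g$ letters, a saturated cycle is run on it with fresh randomness. The departed letters are deleted, and the written word is appended to a separate output.

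Let $\Phi_s(w)$ be the random output when $w$ is fed to a reader in state $s$. The reader is *at rest* if $D=0$ and the buffer is empty, and we then write $\Phi(w)$. Put
$$Pf(w)=\mathbb E f(\Phi(w)),\qquad f_0(w)=|w|,\qquad f_n=P^nf_0 .$$
Thus $f_n(w)$ is the mean length after $w$ has passed through $n$ independent readers. The worst and best expansion factors are
$$\overline a_n=\limsup_{|w|\to\infty}\frac{f_n(w)}{|w|},\qquad \underline a_n=\liminf_{|w|\to\infty}\frac{f_n(w)}{|w|}.$$
Applying $P^j$ to $f_n\le(\overline a_n+\varepsilon)f_0+\text{const}$ gives $\overline a_{n+j}\le\overline a_n\overline a_j$. Similarly $\underline a_{n+j}\ge\underline a_n\underline a_j$. We can therefore define
$$\rho=\lim_{n\to\infty}\overline a_n^{1/n},\qquad\text{and}\qquad \underline a_n^{1/n}\le\rho\le\overline a_n^{1/n}\quad\text{for all } n. \tag{3.1}$$
Finally, let
$$\Theta=kg+\frac{\lambda-kg}{1+m(\rho-1)^+}. \tag{3.2}$$

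**Theorem 1.** *Let Assumptions 1–5 and (2.2) hold, and take any initial state.*

*(a) If $\rho<1$, the queue empties in expected time $O(1+X_0)$. It has a unique stationary distribution, under which all moments of $X$ are finite.*

*(b) If $\rho=1$, then $\liminf_t X_t/t=0$ almost surely.*

*(c) If $\rho>1$, then $X_t/t\to\lambda-\Theta>0$ almost surely.*

Hence $\Theta$ is the throughput: it is almost surely the upper limit of the average number of departures per cycle, and the limit if $\rho\ne1$.

The proof occupies Subsections 3.2–3.5. Constants $C<\infty$ and $\gamma<1$ depend only on the model unless stated otherwise, and may change from line to line.

### 3.2 Controlling the imbalance

We use a standard drift argument twice. Let $U_j\ge0$ satisfy $\mathbb E[U_{j+1}\mid\text{past}]\le\gamma U_j+b$. Suppose that step $j+1$ is a success with conditional probability at least $\delta>0$ whenever $U_j\le2b/(1-\gamma)$. Then
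$$\mathbb P(\text{no success in the first } j\text{ steps})\le(1+U_0)\gamma_1^j \tag{3.3}$$
for some $\gamma_1<1$ that depends only on $\gamma$, $b$ and $\delta$. Indeed, for small $\varepsilon$, consider $1+\varepsilon U_j$, set to zero from the first success onwards. Its conditional mean contracts by a fixed factor: above the stated level because of the drift, and below it because of the success probability.

**Lemma 1.** *There is $\theta>0$ such that $V=e^{\theta D}$ has the following properties. Parts (a) and (b) hold for both the queue and a reader.*

*(a) The conditional mean of $V$ after a cycle is at most $\gamma V+C$.*

*(b) Fix a word $z$. A cycle that starts with $D\le d$ writes exactly $z$ and ends with $D=0$ with probability at least $\delta(d,z)>0$. The probability that $j$ cycles are run without this happening is at most $2V\gamma_z^j$, where $\gamma_z<1$.*

*(c) After a word $w$ is fed to a reader, the mean of $V$ is at most $C\gamma^{|w|}V+C$.*

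*In each bound, $V$ is the initial value.*

*Proof.* Let a cycle have $A_S$ straight-going and $A_T$ turning arrivals. Assign the increment $k$ to each turning arrival and each pedestrian slot, $-1$ to each straight-going arrival, and $0$ to the other departure moments. Each event takes $D$ to at most $\max(D+\text{increment},k)$, also when some lanes are empty. So the cycle takes $D$ to at most $\max(D+\xi,\eta)$, where
$$\xi=k(A_T+|\mathcal B|)-A_S,\qquad \eta=k(1+A_T+|\mathcal B|).$$
By (2.2), $\mathbb E\xi<0$. Choosing $\theta$ with $\mathbb Ee^{\theta\xi}<1$ and $\mathbb Ee^{\theta\eta}<\infty$ proves (a).

For (b), let nobody arrive before the last slot of the cycle. In that slot, a turning arrival writes $\mathsf T$, and $D+1$ straight-going arrivals write $\mathsf S$. After $z$ is written, $D$ more straight-going arrivals bring $D$ to zero. Assumption 2 gives the first claim, and (3.3) gives the second.

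For (c), take $\gamma^g=\mathbb Ee^{\theta\xi}$. Let $u_j$ be the number of letters, fed or unfed, that have not departed after cycle $j$. Cycles are run until the first index $t$ with $u_t<g$. The final imbalance is at most
$$\max\Big\{D+\sum_{i\le t}\xi_i,\ \max_{j\le t}\Big(\eta_j+\sum_{j<i\le t}\xi_i\Big)\Big\}.$$
Since $u_j\ge u_{j-1}-g$, the process $\gamma^{u_j}\exp(\theta\sum_{i\le j}\xi_i)$ is a supermartingale. Given the first $j$ cycles, the mean of $\exp(\theta\sum_{j<i\le t}\xi_i)$ is thus at most $\gamma^{u_j-g}$. The final mean of $V$ is therefore at most
$$\gamma^{|w|-g}V+\mathbb Ee^{\theta\eta}\ \mathbb E\sum_{j\le t}\gamma^{u_{j-1}-2g}.$$
The last sum is bounded, because the $u_j$ are distinct nonnegative integers. ∎

### 3.3 Synchronizing two readers

Two readers that are fed the same word may send the same letter to the stop line in different slots of the cycle. We remove this difference with a reset word, as for automata that preserve a cyclic order [2].

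**Lemma 2.** *There are arbitrarily long words $\sigma$ with the following property. From any state with $D\le d$, feeding $\sigma$ leaves the reader at rest with probability at least $\delta'(d,\sigma)>0$.*

*Proof.* Number the green slots consecutively by the integers, and let the pedestrians occupy $B=\mathcal B_0+g\mathbb Z$. Suppose that a vehicle is first at the stop line in slot $i$. If it is an $\mathsf S$, its successor is first there in slot $i+1$. If it is a $\mathsf T$, this happens in slot
$$T(i)=1+\min\{j\ge i: j\notin B\}.$$
Both maps are nondecreasing and commute with translation by $g$.

Call an integer $e\ge1$ *rigid* if no composition of these maps merges $i$ and $i+e$. This does not depend on $i$, and $g$ is rigid. Let $e$ be the least rigid number. Each difference $T(i+e)-T(i)$ is rigid, hence at least $e$. The average of these differences over a period is $e$, so they all equal $e$. Thus $B+e=B$, and Assumption 3 gives $e=g$.

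Consequently some word $\sigma_0$ merges $1$ and $g$. By monotonicity it merges all of $1,\dots,g$. Take $\sigma=\sigma_0\mathsf S^j$, with $j\ge g$ chosen so that the last letter departs in the last green slot of a cycle. If $\mathcal B=\mathcal B_0$ in all cycles involved, the last letter of $\sigma$ triggers a cycle that empties the buffer. If moreover the only arrivals are $D$ straight-going vehicles in the very last slot, the reader ends at rest. ∎

For a function $f$ on words, write $f(z\mid x)=f(xz)-f(x)$. Define
$$L(f)=\sup_{x,\ |z|=1}|f(z\mid x)|,\qquad
\Delta(f)=\sup_{x,x',v}\big|\mathbb Ef(\Phi(v)\mid x)-\mathbb Ef(\Phi(v)\mid x')\big|.$$
Like the defect of a quasimorphism, $\Delta(f)$ measures how far $f$ is from being additive. It does so only on average over outputs of a reader.

Let $\mathcal F$ be the Banach space of complex functions with $f(\emptyset)=0$ and $\|f\|=L(f)+\Delta(f)<\infty$. It contains $f_0$, which has norm $1$.

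Fix $\sigma$ so long that $C\gamma^{|\sigma|}\le1/2$ in Lemma 1(c). Select disjoint occurrences of $\sigma$ in a word $z$ greedily from the left. Let $\pi_j(z)$ be the position where the $j$-th occurrence ends, or $|z|$ if there are fewer than $j$.

**Lemma 3.** *There is $\gamma_0<1$ such that, with $H(z)=\sum_{j\ge1}\gamma_0^j\pi_j(z)$, for all $f\in\mathcal F$, all states $s,s'$ and all words $y,y',z$,*
$$\big|\mathbb Ef(\Phi_s(z)\mid y)-\mathbb Ef(\Phi_{s'}(z)\mid y')\big|\le\Delta(f)+C\big(V(s)+V(s')\big)H(z)L(f). \tag{3.4}$$
*Moreover, $P$ is bounded on $\mathcal F$, with*
$$L(Pf)\le\lambda L(f),\qquad \Delta(Pf)\le\Delta(f)+CL(f). \tag{3.5}$$

*Proof.* Feed $z$ to two independent readers and inspect them after each selected occurrence of $\sigma$. By Lemma 1(c), the sum of their values of $V$ satisfies the drift condition for (3.3). If this sum is bounded at one inspection, Lemma 1(c) also shows that, with probability at least $1/2$, both imbalances are bounded just before the next occurrence. By Lemma 2, both readers are then at rest after that occurrence with probability bounded below.

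By (3.3), the mean number of letters fed until both readers are at rest, or until $z$ ends, is at most $C(V(s)+V(s'))H(z)$. Each letter triggers at most one cycle, which writes at most $\lambda$ letters on average. The outputs up to that moment thus account for the last term of (3.4). The remaining outputs are both distributed as $\Phi(v)$, where $v$ is the rest of $z$. Their mean contributions differ by at most $\Delta(f)$. This proves (3.4).

The first part of (3.5) follows from the same bound on the output of a letter. For the second part, average (3.4) over the states and outputs obtained by feeding $x$ and $x'$ to readers at rest. Lemma 1(c) gives
$$|Pf(z\mid x)-Pf(z\mid x')|\le\Delta(f)+CH(z)L(f).$$
Lemma 1(b), applied to $\sigma$, and Wald's identity give $\mathbb E\pi_j(\Phi(v))\le Cj$. So $\mathbb EH(\Phi(v))\le C$ uniformly in $v$. Now put $z=\Phi(v)$ and average. ∎

### 3.4 A Perron–Frobenius theorem for the shared lane

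The coefficient of $\Delta(f)$ in (3.5) is exactly one. Each reader therefore adds only a bounded boundary effect, which exponential expansion will outgrow. The next lemma makes this precise.

**Lemma 4.** *For each $n\ge1$ there is $\ell_n<\infty$ such that, for all $f\in\mathcal F$ and every word $x$,*
$$L(P^nf)\le C\|f\|+\max_{|z|\le\ell_n}|f(z\mid x)|. \tag{3.6}$$
*The constant $C$ does not depend on $n$.*

*Proof.* Feed a word $y$ and then a word $u$ to a reader at rest. Split the output caused by $u$ as $UZ$, where $U$ runs up to and including the first cycle that ends with $D=0$. Given everything up to that moment, $Z$ is distributed as $\Phi(v)$, where $v$ is the buffer followed by the unfed part of $u$. If there is no such cycle, take $v=Z=\emptyset$.

By Lemma 1(b) and (c), the mean number of cycles contributing to $U$ is bounded. Hence $\mathbb E|U|\le C$ and $\mathbb E\big||v|-|u|\big|\le C$. Deleting the contribution of $U$ costs at most $CL(f)$. Replacing the word that precedes $Z$ by $x$ costs at most $\Delta(f)$. Thus
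$$\big|Pf(u\mid y)-\mathbb Ef(Z\mid x)\big|\le C\|f\|. \tag{3.7}$$

Now feed a word $w$ and then a single letter $a$ to $n$ readers in series. Let $y$ and $u$ be the corresponding inputs of the last reader, so that $P^nf(a\mid w)=\mathbb E\,Pf(u\mid y)$. Every letter triggers at most one cycle. So $|Z|$ is stochastically bounded by generation $n$ of a Galton–Watson process whose offspring number is the number of arrivals in a cycle. We can therefore choose $\ell_n$ such that $\mathbb E[|Z|;|Z|>\ell_n]\le1$ for all $w$ and $a$. Then
$$\mathbb E|f(Z\mid x)|\le L(f)+\max_{|z|\le\ell_n}|f(z\mid x)|,$$
and (3.6) follows from (3.7). ∎

We use the following theorem of Hennion [9]. Let $P$ be a bounded operator on a Banach space. Let $\|\cdot\|_*$ be a second norm, in which the image of the unit ball is totally bounded. If
$$\|P^nf\|\le c_n\|f\|+C_n\|f\|_*\quad\text{for all } n \text{ and } f,$$
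then the essential spectral radius of $P$ is at most $\liminf c_n^{1/n}$. Outside any larger disc, the spectrum consists of finitely many eigenvalues of finite algebraic multiplicity.

Call a real function $f$ *increasing* if $f(w\mid x)\ge0$ for all $w$ and $x$. The operator $P$ preserves this property.

**Theorem 2.** *Under Assumptions 1–5 and (2.2), the essential spectral radius of $P$ on $\mathcal F$ is at most $1$. If $\rho>1$, then $\rho^{-n}f_n$ converges geometrically fast in $\mathcal F$ to an increasing function $h$ with*
$$Ph=\rho h,\qquad |w|/C-C\le h(w)\le C|w|.$$
*In that case $\underline a_n^{1/n}\to\rho$, and $f_{n+1}(w)/f_n(w)\to\rho$ for every word with $|w|\ge g$.*

*Proof.* Let $\|f\|_*=\sum_z4^{-|z|}|f(z)|$. The unit ball of $\mathcal F$ is totally bounded in this norm, since its elements satisfy $|f(z)|\le|z|$. Iterating (3.5) gives
$$\Delta(P^nf)\le\Delta(f)+C\sum_{j<n}L(P^jf). \tag{3.8}$$
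Together with (3.6) for $x=\emptyset$, this yields $\|P^nf\|\le Cn\|f\|+C_n\|f\|_*$. Hennion's theorem proves the first claim.

Now let $\rho>1$, and let $\Lambda$ be the spectral radius of $P$. Since $\overline a_n\le L(f_n)\le\|P^n\|$, we have $\Lambda\ge\rho>1$. Let $\mathcal E$ be the span of the eigenvectors whose eigenvalues have modulus $\Lambda$. This space is finite-dimensional, nonzero and closed under complex conjugation. The powers of $P/\Lambda$ are bounded on $\mathcal E$, and they tend to the identity along some sequence $n_i\to\infty$.

*Step 1: $\mathcal E$ contains a nonzero increasing function.* Let $\alpha$ be the largest size of a Jordan block for an eigenvalue of modulus $\Lambda$. Then $\|P^n\|$ has exact order $n^{\alpha-1}\Lambda^n$. The bound $L(P^jf)\le L(f)L(f_j)$ and (3.8) give $\|P^n\|\le C\sum_{j\le n}L(f_j)$. As $\Lambda>1$, the functions $f_n/(n^{\alpha-1}\Lambda^n)$ cannot tend to zero. They are bounded and increasing, and their distance to $\mathcal E$ tends to zero. Let $\varphi$ be a nonzero limit point.

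*Step 2: every nonzero increasing $\psi\in\mathcal E$ satisfies*
$$\psi(w\mid x)\ge|w|/C_\psi-C_\psi\quad\text{for all } w,x. \tag{3.9}$$
The function $\chi=\lim_i(P/\Lambda)^{n_i-1}\psi$ is increasing, and $P\chi=\Lambda\psi$. Also $L(P^{n_i}\chi)\to\infty$. By (3.6), there is $\ell$ such that for *every* word $y$, some word $z$ with $|z|\le\ell$ has $\chi(z\mid y)\ge1$.

Feed $x$ and then $w$ to a reader at rest. By Lemma 1(c), we can fix $d$ such that $\mathbb P(D\le d)\ge1/2$ after any input. Any $g$ consecutive letters trigger a cycle. So on average at least $\lfloor|w|/g\rfloor/2$ of the cycles triggered by $w$ start with $D\le d$. By Lemma 1(b), each of these raises the value of $\chi$ on the output by at least $1$, with probability bounded below. No cycle lowers it. This proves (3.9).

*Step 3: $\alpha=1$.* By (3.9), $f_0(w\mid x)\le C\varphi(w\mid x)+C$. Applying $P^n$ gives $f_n(w\mid x)\le CP^n\varphi(w\mid x)+C$. Hence $L(f_n)=O(\Lambda^n)$, and so $\|P^n\|=O(\Lambda^n)$.

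*Step 4: $\mathcal E$ is one-dimensional.* Suppose that a real $\psi\in\mathcal E$ satisfies $\psi(w\mid x)\ge-b$ for all $w,x$. Then $(P/\Lambda)^{n_i}\psi(w\mid x)\ge-b\Lambda^{-n_i}$, so $\psi$ is increasing.

Now take any real nonzero $\psi\in\mathcal E$, with its sign chosen so that some increment is positive. Let $t$ be the largest number for which $\varphi-t\psi$ is increasing. If $\varphi-t\psi$ were nonzero, it would satisfy (3.9). For small $\varepsilon>0$, the increments of $\varphi-(t+\varepsilon)\psi$ would then be bounded below. That function would be increasing, which contradicts the choice of $t$. So $\varphi=t\psi$.

As $\varphi$ is increasing, its eigenvalue is $\Lambda$. This eigenvalue is simple, and the rest of the spectrum lies in a smaller disc. Hence $\Lambda^{-n}f_n$ converges geometrically to $h=\varphi$. By (3.9), both $\underline a_n$ and $\overline a_n$ have exact order $\Lambda^n$, so $\Lambda=\rho$.

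Finally, if $|w|\ge g$, then $\Phi(w)$ is arbitrarily long with positive probability. So $h(w)=Ph(w)/\rho>0$, and the ratios converge. ∎

### 3.5 Closing the feedback loop

As long as its cycles are saturated, the queue is a reader that is fed its own output. To describe this, let $v_0$ be the word in the shared lane at some moment, and let $s_0=(D,\emptyset)$. In *generation* $j$ we feed $v_j$ to the reader in state $s_j$. This produces the output $v_{j+1}$ and the state $s_{j+1}$. We drive the reader with the arrivals and pedestrians of the queue, so the two agree until the first unsaturated cycle.

Call $(s,v)$ *regular* if $V(s)\le|v|^{1/10}$ and every block of at least $|v|^{1/10}$ consecutive letters of $v$ contains $\sigma$.

**Lemma 5.** *Fix finitely many $f\in\mathcal F$, on which the constants may depend. Consider a generation from $(s,v)$ to $(s',v')$, with $n=|v|$ large and initial imbalance at most $(\log n)^2$. With probability at least $1-Cn^{-1/10}$, all of the following hold.*

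*(a) All its cycles are saturated, none has more than $n^{1/30}$ arrivals, and $n/C\le|v'|\le2\lambda n$.*

*(b) The pair $(s',v')$ is regular.*

*(c) If $(s,v)$ is regular, then $|f(\Phi_s(u))-Pf(u)|\le n^{9/10}$ for each chosen $f$ and every prefix $u$ of $v$.*

*Proof.* The generation has between $\lfloor n/g\rfloor$ and $n$ cycles. By Chernoff bounds and Lemma 1(a) and (b), the following hold with probability at least $1-C/n$:

- the arrivals number at most $n^{1/30}$ per cycle and at most $2\lambda n$ in total;
- the first $\lfloor n/(2g)\rfloor$ cycles bring at least $n/C$ turning vehicles;
- $D\le\sqrt n$ at the start of every cycle;
- any $\lceil n^{1/30}\rceil$ consecutive cycles include one that writes $\sigma$.

During the first $\lfloor n/(2g)\rfloor$ cycles, at least half of $v$ is still queued. Afterwards, the turning vehicles just counted are queued. So $Q\ge n/C$ throughout. Together with (2.1), this gives (a).

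Every block of $Cn^{1/15}$ letters of $v'$ contains $\sigma$. Lemma 1(c) gives $\mathbb EV(s')\le C$, so (b) follows from Markov's inequality.

For (c), cut $v$ into $O(\sqrt n)$ blocks $z_i$ of length at most $\lceil\sqrt n\rceil$. Let $I_i$ be the increment of $f$ on the output while $z_i$ is fed. Regularity gives $H(z_i)\le Cn^{1/10}$. By Lemma 1(c), the mean of $V$ at the start of each block is at most $Cn^{1/10}$. Hence (3.4) yields
$$\mathbb E\sum_i\big|\mathbb E[I_i\mid\text{past}]-Pf(z_i\mid z_1\cdots z_{i-1})\big|\le Cn^{7/10}.$$
The terms involving $Pf$ telescope.

The output length of a block has second moment $O(n)$. By Doob's inequality, the largest modulus of the partial sums of $I_i-\mathbb E[I_i\mid\text{past}]$ has mean $O(n^{3/4})$. The longest output of a single block also has mean $O(n^{3/4})$, which covers prefixes that end inside a block. Markov's inequality proves (c). ∎

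Call a generation *good* if (a)–(c) hold. By (b), a long good generation supplies the bound on the imbalance that the next one needs.

Choose the functions $f_0,\dots,f_{J-1}$. If $(s_j,v_j)$ is regular and the $J$ generations starting from it are good, then
$$|v_{j+J}|=f_J(v_j)+O(|v_j|^{9/10})\le(\overline a_J+o(1))|v_j|\quad\text{as } |v_j|\to\infty. \tag{3.10}$$
We also note that $\sup_t\mathbb Ee^{\theta D_t}<\infty$ by Lemma 1(a). Hence $D_t=O(\log t)$ almost surely.

*Proof of Theorem 1(a).* Choose $J$ with $2\lambda\overline a_J<1/4$, and fix $a\ge1$. Constants may now depend on $J$ and $a$, and $\|\cdot\|_a$ is the $L^a$ norm.

Start with $D=0$ and $Q=n$. With probability $1-o(1)$, generations $0,\dots,J$ are good. They then last at most $C_1n$ cycles for a fixed integer $C_1$, and by (3.10) they end with $Q\le n/3$. Let $\tau_1$ be the end of generation $J$ or time $C_1n$, whichever comes first. Since $\|Q_{\tau_1}\|_{2a}=O(n)$, the Cauchy–Schwarz inequality gives $\|Q_{\tau_1}\|_a\le n/3+o(n)$.

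Let $\tau$ be the first later time with $D=0$. Lemma 1(a) gives $\|\max_{t\le C_1n}D_t\|_a=O(\log n)$. Lemma 1(b) then gives $\|\tau-\tau_1\|_a=O(\log n)$. The same bound holds for the number of arrivals in between, by the moment inequality for stopped sums [11]: nonnegative independent copies of a variable in $L^a$, summed up to a stopping time $\tau'$, have norm at most $C\|\tau'\|_a$. So there is $n_0$ such that, for $n\ge n_0$,
$$\mathbb EQ_\tau^a\le(n/2)^a,\qquad \mathbb E\sum_{t<\tau}(1+Q_t)^{a-1}\le Cn^a .$$
By iteration, the second bound also holds for the sum up to the first visit to the finite set $\{D=0,\ Q<n_0\}$.

From an arbitrary state, $D\le k(Q+1)$, so the time needed to reach $D=0$ has $L^a$ norm $O(1+Q)$. From the finite set, $n_0$ cycles without arrivals empty the system, and this has a fixed positive probability. Repeating these trials, we find that the first time $\tau_0\ge1$ at which the system is empty satisfies
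$$\mathbb E\sum_{t<\tau_0}(1+Q_t)^{a-1}\le C(1+Q_0)^a .$$
Taking $a=1$ gives the emptying time and the unique stationary distribution. General $a$ gives the moments, because $X\le mQ+k$. ∎

*Proof of Theorem 1(b).* Suppose that the claim fails. Since $D_t=O(\log t)$, there are $\varepsilon>0$ and $t_0\ge4g/\varepsilon$ such that, with positive probability, $Q_t\ge\varepsilon t$ for all $t\ge t_0$ and all cycles after $t_0$ are saturated.

Start the generations at $t_0$. On this event, their starting times satisfy $|v_j|\ge\varepsilon t_j-g$ and $t_{j+1}\ge t_j+\lfloor|v_j|/g\rfloor$. So $|v_j|$ grows at least like $(1+\varepsilon/(2g))^j$. Lemma 5 applies for all large $j$, and its error probabilities are summable. By the conditional Borel–Cantelli lemma, (3.10) holds for each $J$ and all large $j$. This forces $\overline a_J^{1/J}\ge1+\varepsilon/(2g)$ for every $J$, which contradicts $\rho=1$. ∎

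*Proof of Theorem 1(c).* Apply Lemma 5 with $f=h$, starting from $D=0$ and $Q\ge n$. While the generations are good, we have $|v_1|\ge n/C$ and
$$|h(v_{j+1})-\rho h(v_j)|\le|v_j|^{9/10}\qquad(j\ge1).$$
For large $n$ the lengths therefore grow geometrically, and the error probabilities sum to at most $1/2$.

By Lemma 1(b), the queue visits $\{D=0,\ Q\ge n\}$ infinitely often. After a generation that is not good, we restart at the next visit. Almost surely, some attempt has only good generations, and we follow that attempt. By the conditional Borel–Cantelli lemma, Lemma 5(c) holds for each $f_i$ and all large $j$.

Let $e_j(f)$ be the maximum of $|f(u)|$ over the prefixes $u$ of $v_j$. Every prefix of $v_{j+1}$ is within $|v_j|^{1/30}$ letters of the output of a prefix of $v_j$. So, for every linear combination $f$ of the $f_i$,
$$e_{j+1}(f)\le e_j(Pf)+o(|v_j|).$$
Put $\psi=f_1-\rho f_0$ and iterate this $J$ times. Since $h(v_{j+1})/h(v_j)\to\rho$, we obtain
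$$\limsup_j\frac{e_j(\psi)}{|v_j|}\le L(P^J\psi)\limsup_j\frac{|v_{j-J}|}{|v_j|}\le C\rho^{-J}L(P^J\psi),$$
with $C$ independent of $J$. By Theorem 2, the right-hand side tends to zero as $J\to\infty$. Hence the output of a prefix $u$ of $v_j$ has length $\rho|u|+o(|v_j|)$, uniformly in $u$.

Let $R_t\le gt$ be the number of departures from the shared lane up to time $t$. Summing over the geometrically growing generations shows that $\rho R_t+o(t)$ vehicles have joined that lane. So $Q_t=(\rho-1)R_t+o(t)$, and
$$X_t=mQ_t+k-D_t=m(\rho-1)R_t+o(t).$$
On the other hand, all late cycles are saturated, so
$$X_t=\lambda t-kgt-R_t+o(t).$$
These two equations give $R_t/t\to\Theta-kg$ and $X_t/t\to\lambda-\Theta$. ∎

### 3.6 Computing the throughput

**Theorem 3.** *Under Assumptions 1–5 and (2.2), there is a constant $K$ such that, for all $n,\ell\ge1$,*
$$\frac{\min_{|w|=\ell}f_n(w)-K^n}{\ell}\ \le\ \rho^n\ \le\ \frac{\max_{|w|=\ell}f_n(w)+K^n}{\ell}. \tag{3.11}$$
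*The infimum of the resulting upper bounds on $\rho$ equals $\rho$. If $\rho>1$, so does the supremum of the lower bounds.*

*Suppose in addition that the arrivals are Poisson and that all model parameters are rational. Then $\Theta$ can be computed to any prescribed precision, and Algorithm 1 terminates with the correct answer whenever $\rho\ne1$.*

*Proof.* Use (3.7) with $f=f_{n-1}$, $x=\emptyset$ and $|u|=\ell$. It shows that $f_n(u\mid y)$ is within $C\|f_{n-1}\|$ of $\mathbb Ef_n(v)$, where $\mathbb E\big||v|-\ell\big|\le C$. Cutting or extending $v$ to length $\ell$ changes this mean by at most $CL(f_n)$. By (3.5), the two errors together are at most $K^n$ for a suitable $K$.

Now split a long word into blocks of length $\ell$. This shows that the left-hand side of (3.11) is at most $\underline a_n$, and that the right-hand side is at least $\overline a_n$. So (3.1) gives (3.11). Letting first $\ell$ and then $n$ tend to infinity gives the claims on the infimum and, by Theorem 2, on the supremum.

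For rational Poisson data, $\theta$ and $\sigma$ are found by a terminating search. The other constants in Lemmas 1–3 and (3.7) can then be bounded explicitly, and so can $K$. Each $f_n(w)$ is computable, because the Galton–Watson bound controls the truncation error. Thus $\max(\rho,1)$ is approached from both sides by computable bounds, and (3.2) gives $\Theta$. ∎

**Algorithm 1 (Stability test).** For $j=1,2,\dots$, do the following.

1. Evaluate both sides of (3.11) for all $n,\ell\le j$, rounded outwards by at most $1/j$.
2. If some right-hand side is less than $1$, stop: the queue is stable.
3. If some left-hand side is greater than $1$, stop: the queue grows linearly.

## 4 Examples

### 4.1 When the shared lane is not needed

If (2.2) fails, the approach has the same throughput as one with a dedicated turning lane.

**Proposition 1.** *Let Assumptions 1–5 hold and let (2.2) fail. Put $\kappa_S=(\lambda_S-kg)^+$ and $\kappa_T=(\lambda_T-G)^+$. Then $X_t/t\to\kappa_S+\kappa_T$ almost surely. The throughput is therefore $\min(\lambda_S,kg)+\min(\lambda_T,G)$.*

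*Proof.* The hypothesis says that $\kappa_S\le k\kappa_T$. Comparison with straight lanes that receive all straight-going traffic gives $N_t\le\kappa_St+o(t)$.

Just after an $\mathsf S$ joins the shared lane, $Q=N/k$. Between such moments the lane receives only turning vehicles, and it discharges in every green slot without pedestrians while it is nonempty. Hence $Q_t\le\kappa_Tt+o(t)$. If $\kappa_T=0$, we are done.

Otherwise the turning vehicles alone number at least $\kappa_Tt-o(t)$. So the shared lane holds $o(t)$ straight-going vehicles. For a small fixed $\varepsilon>0$, it still holds every vehicle that joined it after time $(1-\varepsilon)t$. Summing over geometric time intervals shows that only $o(t)$ straight-going vehicles have joined it by time $t$. Thus $N_t\ge\kappa_St-o(t)$. ∎

### 4.2 A long green period: lane choice versus a fixed split

Let the arrivals be Poisson with the same mean in every slot, and let $p_i=p\in(0,1/m)$. We fix $k$, $p$, $g_1$ and the law of $\mathcal B$, with $\mathbb P(\mathcal B\ne\emptyset)>0$, and we let $g_2$ grow.

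Suppose that, over some period, a reader sees $A$ arrivals and $B$ blocked slots and writes $W$ letters. The rules for $D$ give
$$mW=A-kB+D_{\rm end}-D_{\rm start}. \tag{4.1}$$

Without pedestrians, $D$ has drift $mp-1<0$ per arrival away from zero. Observed just after each written letter, it is a positive recurrent Markov chain. It is aperiodic, because it can go from $k$ to $k$. Let $\nu$ be the stationary law of the sequence of written letters. Let $\beta$ be the mean number of blocked slots in a cycle whose shared lane has law $\nu$.

**Theorem 4.** *In this setting, fix $x\ne\beta$ and let $\lambda=mg-x$. For all sufficiently large $g_2$ and every $r\ge1$, we have $\rho<1$ if $x>\beta$, and $\rho>1$ if $x<\beta$. If $\mathcal B=\{1,\dots,g_1\}$, the threshold is*
$$mg-\beta=kg+g_2+(1-mp)\sum_{j=0}^{g_1-1}(1-p)^{mj}. \tag{4.2}$$

*Proof.* Assumption 3 holds once $g>2g_1$. Condition (2.2) holds for large $g$ because $mp<1$.

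Feed $\Phi(w)$ to a second reader. Let it run $t$ cycles, with $B$ blocked slots in total. Appendix A shows that
$$\mathbb EB=(\beta+o(1))\,\mathbb Et+O(1). \tag{4.3}$$
Here $o(1)$ tends to zero as $g\to\infty$, uniformly in $w$ and $r$. The term $O(1)$ is bounded in $w$ for each fixed model.

Counting departures gives $f_1(w)=g\,\mathbb Et-\mathbb EB+O(1)$. By (4.1), Wald's identity and Lemma 1(c), we have $mf_2(w)=\lambda\,\mathbb Et-k\,\mathbb EB+O(1)$. Therefore
$$m\big(f_2(w)-f_1(w)\big)=(\beta-x+o(1))\,\mathbb Et+O(1),\qquad \mathbb Et\ge f_1(w)/g-1.$$
If $x>\beta$ and $g$ is large, it follows that $f_2\le(1-\varepsilon)f_1+C$ for some $\varepsilon>0$. Applying $P^{n-1}$ gives $\overline a_{n+1}\le(1-\varepsilon)\overline a_n$, so $\rho<1$. If $x<\beta$, we get $\overline a_{n+1}\ge(1+\varepsilon)\overline a_n$ in the same way. Since $\overline a_1\ge\lambda_T/g>0$, this gives $\rho>1$.

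By (4.1), the fraction of turning vehicles under $\nu$ is $mp$. After an $\mathsf S$ is written, $D=k$. The next letter is again an $\mathsf S$ exactly when the next $m$ arrivals go straight. So
$$\nu(\mathsf S^j)=(1-mp)(1-p)^{m(j-1)}.$$
If $\mathcal B=\{1,\dots,g_1\}$, then $\beta=g_1-\sum_{j=1}^{g_1}\nu(\mathsf S^j)$, which is (4.2). ∎

We compare (4.2) with a fixed random split, in which each straight-going vehicle independently takes the shared lane with a given probability. Let $\tilde p$ be the resulting turning fraction in that lane. By [18, Subsection 4.1], the lane has capacity $g_2+\sum_{j=1}^{g_1}(1-\tilde p)^j$.

At a load $mg-O(1)$, stability forces every lane to receive $g-O(1)$ vehicles per cycle, so $\tilde p\to mp$. The best fixed split therefore has capacity
$$kg+g_2+(1-mp)\sum_{j=0}^{g_1-1}(1-mp)^j+o(1).$$
Since $(1-p)^m>1-mp$, **lane choice carries strictly more traffic than every fixed random split in this limit, provided that $g_1\ge2$.**

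For example, take $m=2$, $p=0.3$ and $g_1=8$. During the pedestrian phase, the shared lane discharges $0.78$ vehicles per cycle under lane choice and $0.67$ under the best split. The turning fraction is the same in both cases, so it does not determine the capacity.

## 5 Conclusion and discussion

We have determined the throughput of a fixed-cycle approach with one shared lane, pedestrian blockages and shortest-lane choice. We have also given a stability criterion that is sharp apart from its critical case. The order of the vehicles affects the capacity, but an overloaded queue forgets its initial order. The reason is that random arrivals produce every finite pattern, and a pattern that expands outgrows the influence of its surroundings.

Several questions remain. We have not decided recurrence at $\rho=1$. Nor have we shown that $\rho$ crosses $1$ only once as the arrival rate increases, although Theorem 4 confines the transition to a vanishing window when $g_2$ is large. The proof of Theorem 2 uses expansion in an essential way, and noisy one-dimensional systems can in general retain information forever [5, 19]. Algorithm 1 is exact, but we make no claim that it is efficient.

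**Discussion.** The most relevant extension for practice is a second shared lane, for instance for left turns. Two words are then read at different speeds, so the letters written at one moment depend on two distant parts of the past. Our synchronization argument does not cover this, and it is open whether such an approach has a deterministic throughput.

## References

[1] J. N. Darroch. On the traffic-light queue. *Ann. Math. Statist.* 35 (1964), 380–388.

[2] D. Eppstein. Reset sequences for monotonic automata. *SIAM J. Comput.* 19 (1990), 500–510.

[3] R. D. Foley and D. R. McDonald. Join the shortest queue: stability and exact asymptotics. *Ann. Appl. Probab.* 11 (2001), 569–607.

[4] S. Foss and N. Chernova. On the stability of a partially accessible multi-station queue with state-dependent routing. *Queueing Syst.* 29 (1998), 55–73.

[5] P. Gács. Reliable cellular automata with self-organization. *J. Stat. Phys.* 103 (2001), 45–267.

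[6] A. S. Gairat, V. A. Malyshev, M. V. Men'shikov and K. D. Pelikh. Classification of Markov chains describing the evolution of random strings. *Russian Math. Surveys* 50 (1995), 237–255.

[7] A. S. Gairat, V. A. Malyshev and A. A. Zamyatin. Two-sided evolution of a random chain. *Markov Process. Related Fields* 1 (1995), 281–316.

[8] P. Gohlke and T. Spindeler. Ergodic frequency measures for random substitutions. arXiv:1810.11122.

[9] H. Hennion. Sur un théorème spectral et son application aux noyaux lipchitziens. *Proc. Amer. Math. Soc.* 118 (1993), 627–634.

[10] A. Hiveley and D. Zeilberger. The combinatorics of multi-lane merging. arXiv:2607.26334.

[11] A. Gut. *Stopped Random Walks*, 2nd ed. Springer, 2009.

[12] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[13] S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.

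[14] J. S. H. van Leeuwaarden. Delay analysis for the fixed-cycle traffic-light queue. *Transp. Sci.* 40 (2006), 189–199.

[15] V. A. Malyshev. Random grammars. *Russian Math. Surveys* 53 (1998), 345–370.

[16] N. Mañibo, D. Rust and J. J. Walton. Substitutions on compact alphabets. arXiv:2204.07516.

[17] B. L. Schwartz. Queuing models with lane selection: a new class of problems. *Oper. Res.* 22 (1974), 331–339.

[18] R. W. Timmerman and M. A. A. Boon. The Fixed-Cycle Traffic-Light queue with multiple lanes and temporary blockages. arXiv:2112.11292.

[19] A. Toom. Non-ergodicity in a 1-D particle process with variable length. *J. Stat. Phys.* 115 (2004), 895–924.

[20] Transportation Research Board. *Highway Capacity Manual*. Washington, DC, 2010.

## Appendix A Proof of (4.3)

Realize the arrivals of the first reader as a Poisson process in continuous time, with rate $\lambda$ per cycle and independent types. Extend its input $w$ arbitrarily to an infinite word. All limits below are as $g\to\infty$.

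**Claim.** *Stop the first reader just after it writes a letter, and suppose that $D=d\le\sqrt g$. Skip the next $j$ letters, where $g/2\le j\le g$. The conditional law of the following $g_1$ letters tends to their law under $\nu$, uniformly in the past, $j$, $w$ and $r$.*

*Proof.* Number the subsequent arrivals $1,2,\dots$, and put $a=mj+d-\lfloor g^{1/4}\rfloor$. With probability $1-o(1)$, the first $2mg$ arrivals come within a time span of three cycles. At most $4g_1$ possible pedestrian slots begin in that span.

The number of arrivals before any one of these slots is Poisson. Whatever its mean, a Poisson variable has mass $O(g^{-1/2})$ at each integer above $g/2$. So, with probability $1-o(1)$, none of these slots begins between arrivals $a$ and $a+2\lceil g^{1/4}\rceil$. These events depend only on the arrival times, on which we now condition.

Up to arrival $a$, the imbalance exceeds a reflected random walk with drift $mp-1$, started at $d$, by at most a constant. Its value after arrival $a$ is therefore tight, by the usual bound for the Lindley recursion [13]. By (4.1), the number of letters that must still be skipped at that moment is $g^{1/4}/m+O_{\mathbb P}(1)$.

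From there, run the chain without pedestrians on the same future types. By (4.1), it writes these letters and the next $g_1$ within $g^{1/4}+O_{\mathbb P}(1)$ arrivals. It thus agrees with the reader on these letters with probability $1-o(1)$. Its initial state is tight, and the number of skipped letters is known at its start and tends to infinity. Convergence to stationarity proves the claim. ∎

We next show that $D>\sqrt g$ is rare. Look backwards from an arrival at the first reader. By the Mecke formula [12], the earlier arrivals still form a Poisson process. Up to a constant, $D$ is bounded by the maximum of a random walk whose steps are $k$ with probability $p$ and $-1$ otherwise, plus $kg_1$ times an interarrival time. For large $\lambda$, this maximum has an exponential tail uniformly in $g$. So the mean number of letters written with $D>\sqrt g$ is $o(1)$ per cycle.

The word $w$ triggers at most $|w|/g_2$ cycles, and
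$$\lambda_T\lfloor|w|/g\rfloor\le f_1(w)\le g(\mathbb Et+1).$$
Since $\lambda_T$ has order $g$, the mean number of such letters in $\Phi(w)$ is $o(1)(\mathbb Et+1)$.

Finally, let cycle $i$ of the second reader start after $y_i$ letters have departed, and let it have $B_i$ blocked slots. Then $B_i$ depends only on the pedestrians of that cycle and on the letters $y_i+1,\dots,y_i+g_1$. Also $y_{i+1}=y_i+g-B_i$.

Condition on the first reader up to the moment it writes letter $y_i+g_1$, and on the pedestrians in the first $i$ cycles of the second reader. The number of letters to skip, $g-g_1-B_i$, is then known. By the claim, the conditional mean of $B_{i+1}$ is $\beta+o(1)$, unless $D>\sqrt g$ at that moment.

It is also known at that moment whether $y_i+g_1\le|\Phi(w)|$. This holds for either $t$ or $t+1$ indices $i$. Summing over these indices and using $B_i\le g_1$ gives (4.3). ∎
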